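# A Short Corrected Analysis of Online Placement for Cloud Container Clusters

Claude

*Autonomous unpublished manuscript*

***Abstract*— The main theorem of Zhou, Li and Wu states that their online algorithm for placing container clusters is $\alpha\ln\lambda$-competitive. Here $\alpha$ is the approximation ratio of a placement subroutine, value densities lie in $[1,U]$, demands are small, and $\lambda=2(\alpha U+1)$. That statement is false, even for identical, arbitrarily small requests for one resource. Under the same assumptions, we prove by adding two inequalities that the same algorithm is $(\alpha+d)\beta_\delta$-competitive. The parameter $d$ bounds a request's total consumption per unit of value. The factor $\beta_\delta$ is at most $\log_2\lambda$ and tends to $\ln\lambda$ as demands shrink. If $U$ and the subroutine are arbitrary and requests may be booked in advance, the coefficient $\alpha+d$ cannot be lowered. With advance booking, we also show that no online algorithm has a ratio depending on $\alpha$ and $U$ alone.**

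***Index Terms*— Container clusters, online algorithms, exponential prices, competitive analysis.**

## I. Introduction

A container cluster (CC) is a group of communicating containers that a cloud user rents for a period of time. The provider spreads the containers over its zones, where they consume computing resources and inter-zone bandwidth. Each request must be placed or refused on arrival, and the provider wants the accepted requests to have large total value.

Zhou, Li and Wu [1] give an algorithm $A_{online}$ for this problem. It prices each resource exponentially in its utilization, and calls an $\alpha$-approximate subroutine to find a cheap placement. Their main result [1, Theorem 5] asserts the competitive ratio $\alpha\ln\lambda$, with $\lambda=2(\alpha U+1)$, for small demands and value densities in $[1,U]$.

Our aim was a simpler proof of that theorem. **We do not prove it as stated, because it is false.** Take $\alpha=U=1$, one time slot, and one resource of large even capacity $n$. Let $n$ requests of demand 1 and value 1 arrive. After $z$ acceptances the price is $4^{z/n}-1$, which reaches 1 at $z=n/2$. The algorithm then stops accepting, although all requests fit. Its ratio is 2, whereas $\alpha\ln\lambda=\ln4<1.39$.

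We prove the following instead, under the density and small-demand assumptions of [1].

**First**, we give a short proof of a corrected theorem. The unmodified algorithm is $(\alpha+d)\beta_\delta$-competitive, where $d$ bounds total consumption per unit of value, and $\beta_\delta\to\ln\lambda$ as the relative demand size $\delta$ tends to 0. A finite $d$ always exists, so this adds no hypothesis. Two inequalities replace the dual program, Lemmas 5–8 and Definitions 1–2 of [1], and no differential approximation is made. The argument condenses a classical one [2], [3], and we do not claim it as a new method.

**Second**, we show that the correction is necessary. The published bound fails for every $\alpha$ and $U$. For large $U$, a worst-case subroutine and requests booked in advance, the ratio divided by $\ln\lambda$ comes arbitrarily close to $\alpha+d$.

**Third**, we consider other algorithms. If $d$ is known, rescaling the prices gives the ratio $(1+\epsilon)\alpha\ln\big(2(dU/\epsilon+1)\big)$ in the limit of small demands, for any $\epsilon\in(0,1]$. With advance booking, every online algorithm has ratio greater than $\ln(dU)$.

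Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV presents the algorithm and the corrected theorem. Sec. V proves the lower bounds, and Sec. VI concludes.

## II. Related Work

Admission control by exponential prices goes back to Awerbuch *et al.* [2]. They compare both the online and the offline value with the total price of all capacity. Our feasibility lemma and the two steps of our main proof follow their plan. Lukovszki and Schmid [4] apply this plan to service chains, and Shi *et al.* [5] obtain a logarithmic ratio for virtual clusters.

Buchbinder and Naor [3] recast the method in primal-dual form. The surplus term in our inequality (6) corresponds to the dual variable of a request in that approach, and appears in [1] as $u_i$. Even *et al.* [6] extend the approach to virtual networks with durations and approximate embedding oracles. Sun *et al.* [7] and Amidu *et al.* [8] analyze exponential prices that start at zero for knapsacks with departures, and the prices in [8] carry a scale factor like ours. Sulaiman *et al.* [9] use the same approximate-cost admission test as [1] for network slices. Upper bounds of logarithmic order are thus well known. Our contribution is the refutation of [1, Theorem 5] and the identification of the sharp coefficient that replaces it.

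On the negative side, a lower bound logarithmic in the number of resources appears in [2] and is adapted in [4]. Y. Zhou *et al.* [10] prove the lower bound $1+\ln U$ for one knapsack. Our Theorem 4 combines these two ideas. None of the cited results is used as a step in our proofs.

## III. System Model

We use the packing formulation of [1]. Let $\mathcal R$ be the set of pairs consisting of a time slot and a resource, where a resource is either a link or one type of computing resource in one zone. Pair $r$ has capacity $C_r>0$.

Request $i$ has a value $b_i>0$ and a finite nonempty set $\zeta_i$ of placement schemes. A scheme assigns containers to zones, subject to a quota on what one CC may use in each zone. We identify a scheme with its demand vector $f\in\mathbb R_{\ge0}^{\mathcal R}$, and write $|f|=\sum_r f_r$. As in [1], the arrival time and the service interval of a request are separate parameters. A request is *booked in advance* if it arrives before its service begins.

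An offline solution selects a set $\mathcal A^*$ of requests and schemes $g^i\in\zeta_i$ with $\sum_{i\in\mathcal A^*}g^i_r\le C_r$ for all $r$. Let $OPT$ be the largest total value of such a set, and let $ALG$ be the value accepted by an online algorithm. The algorithm is *$\gamma$-competitive* if it respects all capacities and $OPT\le\gamma\,ALG$ on every instance.

The assumptions of [1] are the following, for all $i$, $f\in\zeta_i$ and $r$.

*Assumption 1:* $1\le b_i/f_r\le U$ whenever $f_r>0$.

*Assumption 2:* $f_r\le\delta C_r$, where $0<\delta\le1/\log_2\lambda$ and $\lambda$ is the base of the price function.

The analysis in [1] further supposes that $\delta$ is negligible, which we do not need. Finally, let $d$ be a positive integer such that

$$|f|\le d\,b_i\qquad\text{for all } i \text{ and } f\in\zeta_i. \tag{1}$$

By Assumption 1, any bound on the number of nonzero coordinates of a scheme will do. In particular, $d=|\mathcal R|$ is always valid.

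## IV. Online Algorithm Design

We state the algorithm in Sec. IV-A and analyze it in Sec. IV-B.

### A. Online Algorithm Framework

As in [1, Theorem 5], we are given an $\alpha$-approximate subroutine $A_{sub}$, where $\alpha\ge1$. For request $i$ and prices $p\ge0$, it returns a scheme $f^i\in\zeta_i$ whose cost $c_i=p\cdot f^i$ satisfies

$$c_i\le\alpha\,p\cdot g\qquad\text{for all } g\in\zeta_i. \tag{2}$$

We use nothing else about $A_{sub}$. The algorithm below has a price scale $\kappa\in(0,\alpha]$, and **$A(1)$ is exactly $A_{online}$**.

**Algorithm 1** The Online Algorithm $A(\kappa)$

1. Set $\lambda=2(\alpha U/\kappa+1)$ and the load vector $z=0$.
2. When request $i$ arrives, set $p_r=\kappa(\lambda^{z_r/C_r}-1)$ for all $r$, and obtain $f^i$ and $c_i$ from $A_{sub}$.
3. If $c_i<\alpha b_i$, accept the request with scheme $f^i$ and add $f^i$ to $z$. Otherwise reject it.

### B. Theoretical Analysis

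*1) Feasibility and Running Time:* Each request needs one call to $A_{sub}$ and $O(|\mathcal R|)$ further arithmetic operations and exponentiations.

*Lemma 1:* Under Assumptions 1 and 2, $A(\kappa)$ respects all capacities.

*Proof:* Suppose request $i$ is accepted and $f^i_r>0$. Then $p_rf^i_r\le c_i<\alpha b_i\le\alpha Uf^i_r$. Hence $p_r<\alpha U$, which means $\lambda^{z_r/C_r}<\lambda/2$. The acceptance multiplies this power by at most $\lambda^\delta\le2$, so $z_r<C_r$ afterwards. □

*2) Competitive Ratio:* Let $\beta_\delta=(\lambda^\delta-1)/\delta$. By convexity, $(\lambda^x-1)/x$ increases with $x>0$. It tends to $\ln\lambda$ as $x\to0$, and equals $\log_2\lambda$ at $x=1/\log_2\lambda$. Since $\lambda\ge4$, we have

$$1<\ln\lambda\le\beta_\delta\le\log_2\lambda,\qquad \lambda^x-1\le\beta_\delta x\quad\text{for } 0\le x\le\delta. \tag{3}$$

*Theorem 1:* Under Assumptions 1 and 2, let $\mathcal A$ be the set of requests accepted by $A(\kappa)$, and let $Z=\sum_{i\in\mathcal A}|f^i|$. Then

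$$OPT\le\beta_\delta\,(\alpha\,ALG+\kappa Z)\le(\alpha+\kappa d)\,\beta_\delta\,ALG. \tag{4}$$

*Proof:* Let $\bar p$ be the prices at the final load, and put $W=\sum_rC_r\bar p_r$. Prices start at zero. By (3), accepting request $i$ raises $C_rp_r$ by

$$C_r(p_r+\kappa)\big(\lambda^{f^i_r/C_r}-1\big)\le\beta_\delta(p_r+\kappa)f^i_r.$$

Summing over $r$ and over $i\in\mathcal A$ gives

$$W\le\beta_\delta\sum_{i\in\mathcal A}c_i+\beta_\delta\kappa Z. \tag{5}$$

Now let $\mathcal A^*$, with schemes $g^i$, be optimal. Prices never fall, so (2) gives $b_i\le\bar p\cdot g^i+(b_i-c_i/\alpha)$ for $i\in\mathcal A^*$. The terms $\bar p\cdot g^i$ sum to at most $W$, because the schemes $g^i$ fit within the capacities. The surplus $b_i-c_i/\alpha$ is positive exactly when $i\in\mathcal A$. Since $\alpha\beta_\delta\ge1$,

$$OPT\le W+\sum_{i\in\mathcal A}(b_i-c_i/\alpha)\le W+\beta_\delta\sum_{i\in\mathcal A}(\alpha b_i-c_i). \tag{6}$$

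Add (5) and (6). Both $W$ and the costs cancel, leaving the first inequality of (4). The second holds because $Z\le d\,ALG$ by (1). □

Taking $\kappa=1$ and $\kappa=\epsilon\alpha/d$ in Lemma 1 and Theorem 1 gives the following.

*Corollary 1:* Let Assumption 1 hold, and let Assumption 2 hold for the stated $\lambda$.

i) $A_{online}$, with $\lambda=2(\alpha U+1)$, is $(\alpha+d)\beta_\delta$-competitive.

ii) For $0<\epsilon\le1$, the algorithm $A(\epsilon\alpha/d)$, with $\lambda=2(dU/\epsilon+1)$, is $(1+\epsilon)\alpha\beta_\delta$-competitive.

In both cases $\beta_\delta\le\log_2\lambda$, and $\beta_\delta\to\ln\lambda$ as $\delta\to0$.

## V. Performance Limits

This section shows how far Corollary 1 can be improved. Every request below consists of one container, so links play no role. Quotas equal 1 unless stated otherwise.

### A. Performance of $A_{online}$

The error in [1] lies in its Lemma 8. That lemma needs $\beta p\ge C\,\frac{\mathrm dp}{\mathrm dz}$ for $p=\lambda^{z/C}-1$, which is the inequality $\beta p\ge(p+1)\ln\lambda$. Its proof notes that this forces $\beta\ge\ln\lambda$, and then takes $\beta=\ln\lambda$. With that choice the inequality fails at every load. The omitted "$+1$" is the source of the term $Z$ in (4). The next theorem shows that no other proof can close the gap.

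*Theorem 2:* For all $\alpha,U\ge1$ and every positive integer $d$, there are instances satisfying (1) and Assumptions 1 and 2, with $\delta\to0$, on which $A_{online}$ with any subroutine has

$$\frac{OPT}{ALG}\longrightarrow\frac{\ln\lambda}{\ln(1+\alpha/d)}>\frac d\alpha\ln\lambda.$$

Taking $d\ge\alpha^2$ refutes [1, Theorem 5] for every $\alpha$ and $U$.

*Proof:* Use one zone, one resource of integer capacity $n\ge\log_2\lambda$, and $d$ slots. There are $n$ identical requests, each of value 1 and with demand 1 in every slot. The hypotheses hold with $\delta=1/n$, and $OPT=n$.

Each request has only one scheme. After $z$ acceptances, the next request is accepted if and only if $d(\lambda^{z/n}-1)<\alpha$. Since $1+\alpha/d<\lambda$, we get $ALG=\lceil n\log_\lambda(1+\alpha/d)\rceil$. Let $n\to\infty$ and use $\ln(1+x)<x$. □

These instances need no advance booking and do not depend on the arrival order. In the remaining two constructions, batches of requests arrive in successive slots, all before service begins. The order within a batch is irrelevant.

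*Theorem 3:* Fix $\alpha\ge1$, a positive integer $d$, and $\gamma<\alpha+d$, and allow advance booking. There is an $\alpha$-approximate subroutine with the following property. For every sufficiently large $U$, there are instances satisfying (1) and Assumptions 1 and 2, with arbitrarily small $\delta$, on which $A_{online}$ has $OPT>\gamma\ln\lambda\cdot ALG$.

*Proof:* For an integer $w>d$, define $q>1$ by

$$\sum_{k=1}^w(q^k-1)=\frac{\alpha w}{d}, \tag{7}$$

and put $P=q^w-1$. Summing the geometric series gives $P=(1-1/q)\,w(\alpha+d)/d$. The inequality $q^k-1\ge k(q-1)$ shows that $q\to1$ as $w\to\infty$. The largest term of (7) exceeds the average, so $P>1/d$. Choose $P'\in[1/d,P)$, and let $U\ge wP$.

There is one resource type, and $n$ is a large integer. Zone 1 has capacity $n^2$ and quota 1. Zone 2 has capacity $n$ and quota $1/2$. The subroutine returns zone 2 if the quota permits it and its cost is at most $\alpha$ times that of zone 1. Otherwise it returns zone 1. This rule satisfies (2). All requests below satisfy (1) and both assumptions, with $\delta=1/n$.

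i) Let $h=\lfloor n^2\log_\lambda q\rfloor$. For $j=1,\dots,w^2$, send a batch of $h$ requests of value $w/d$, with demand 1 in service slots $j,\dots,j+w-1$. They can use only zone 1. When a request of batch $j$ arrives, slot $j+w-k$ has load less than $kh$, for $1\le k\le w$. The price of that slot is therefore less than $q^k-1$, and by (7) the request is accepted. At the end, each of the slots $w+1,\dots,w^2$ has price $P_n=\lambda^{wh/n^2}-1$ in zone 1, and $P_n\to P$ as $n\to\infty$.

ii) Split these slots into $w-1$ consecutive blocks of length $w$. For each block, send $2n^2$ requests of value $wP'/2$, with demand $1/2$ throughout the block. On their own they fit in zone 1, so $OPT\ge(w-1)wP'n^2$.

The algorithm accepts such a request in zone 2 only while the block's common price there is below $\alpha P'$. That price thus stays below $(1+\alpha P')\lambda^{1/(2n)}-1$, which is less than $\alpha P_n$ for large $n$. Hence the subroutine returns zone 2 throughout phase ii). By Lemma 1, this phase earns only $O(n)$.

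It follows that $ALG\le(w^3/d)\,n^2\log_\lambda q+O(n)$. Using the formula for $P$,

$$\liminf_{n\to\infty}\frac{OPT}{ALG}\ge\frac{w-1}{w}\cdot\frac{P'}{P}\cdot\frac{1-1/q}{\ln q}\cdot(\alpha+d)\ln\lambda.$$

The three fractions on the right do not depend on $U$. They are all arbitrarily close to 1 when $w$ is large and $P'$ is close to $P$. □

### B. Performance of Arbitrary Online Algorithms

Let $H_d=\sum_{j=1}^d1/j$. For a randomized algorithm, $ALG$ denotes the expected value on a fixed instance.

*Theorem 4:* Fix $U\ge1$, a positive integer $d$, and $\delta>0$, and allow advance booking. Suppose a possibly randomized online algorithm is $\gamma$-competitive on all instances satisfying (1), Assumption 1 and $f_r\le\delta C_r$. Then $\gamma\ge H_d+\ln U$.

*Proof:* Use one zone, one service slot, and $d$ resource types indexed modulo $d$. Each has capacity $n$, where $n\ge1/\delta$ is a multiple of $d!$. For $j\in\{1,\dots,d\}$ and $u\in[1,U]$, batch $(j,u)$ contains $n/j$ requests for each residue $s$. Each of them has value $u$ and needs one unit of each of the types $s,\dots,s+j-1$. One batch exactly fills all $nd$ units of capacity, at value $u/j$ per unit.

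For a positive integer $L$, send the $N=d+L$ batches

$$(d,1),(d-1,1),\dots,(1,1),(1,U^{1/L}),(1,U^{2/L}),\dots,(1,U).$$

Let $\rho_1\le\dots\le\rho_N$ be their values per unit. Let $nd\,G_k$ be the expected value accepted from the first $k$ batches, with $G_0=0$. The input could end after batch $k$, so $\gamma G_k\ge\rho_k$. The expected fraction of capacity given to batch $k$ is $(G_k-G_{k-1})/\rho_k$, and these fractions sum to at most 1. Therefore

$$\begin{aligned}
\gamma&\ge\gamma\sum_{k=1}^N\frac{G_k-G_{k-1}}{\rho_k}
=\frac{\gamma G_N}{\rho_N}+\sum_{k=1}^{N-1}\gamma G_k\Big(\frac1{\rho_k}-\frac1{\rho_{k+1}}\Big)\\
&\ge1+\sum_{k=1}^{N-1}\Big(1-\frac{\rho_k}{\rho_{k+1}}\Big)=H_d+L\big(1-U^{-1/L}\big).
\end{aligned}$$

Let $L\to\infty$. □

Since $H_d$ is unbounded, no ratio depending only on $\alpha$ and $U$ is attainable. Even for $\alpha=d=1$, the bound $1+\ln U$ exceeds the published $\ln(2U+2)$ once $U\ge3$.

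Conversely, take $\alpha=1$, $dU\ge3$ and $\epsilon=1/\ln(dU)$ in Corollary 1 ii). As $\delta\to0$, the guarantee becomes $\ln(dU)+\ln\ln(dU)+O(1)$. This matches Theorem 4 up to a factor $1+o(1)$ as $dU\to\infty$.

## VI. Conclusion

The ratio $\alpha\ln\lambda$ claimed in [1] does not hold. Under the original assumptions, two inequalities show that $A_{online}$ has ratio at most $(\alpha+d)\ln\lambda$ in the limit of small demands. The coefficient is sharp when $U$ and the subroutine are arbitrary and advance booking is allowed. When $d$ is known, rescaling the prices moves it inside the logarithm, with the same proof.
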